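\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Si}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\sm}{\setminus}
\newcommand{\bi}{\leftrightarrow}

\title{Telling Latent Common Causes from Latent Selection\\
in Structural Causal Models with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

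\begin{document}
\maketitle

\begin{abstract}
Chen, Zoeter and Mooij showed that latent selection in a simple Structural Causal Model (SCM) can be absorbed into bidirected edges, which otherwise denote latent common causes. We ask the converse: can every bidirected edge be attributed to selection? For finite state spaces the answer is yes in acyclic models and no in the presence of feedback. We give polynomial identities among interventional distributions that hold under every latent selection mechanism, and that a common cause inside a feedback loop can violate. Together with their two-world versions, they characterize the SCMs that arise by selection from a population with a given causal graph. This yields a complete classification of directed mixed graphs under unknown selection: two graphs are indistinguishable on all finite state spaces if and only if they have the same directed edges and the same districts on every strongly connected induced subgraph. Deciding this equivalence is coNP-complete. For binary variables, the interventional identities are a complete test of whether direct effects measured in differently selected studies can come from one population without common causes.
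\end{abstract}

\section{Introduction}

\citet{CZM} introduced a conditioning operation for simple SCMs. It turns an SCM with a latent selection event into an ordinary SCM for the selected subpopulation, at the price of new bidirected edges. A bidirected edge may therefore stand for a latent common cause or for latent selection. This article determines the image of the conditioning operation, and with it the extent to which the two readings can be told apart.

\subsection{Motivation}

The distinction matters as soon as one looks beyond the sample. A dependence created by selection disappears under unbiased sampling, whereas one created by a common cause remains. Yet ruling out selection seems hopeless. If a finite latent variable enters several mechanisms, one can give each mechanism an independent, suitably distributed copy and retain only the units in which all copies agree. No experiment on the retained units reveals the difference.

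This argument overlooks the discarded units. In a simple SCM, their structural equations must also be uniquely solvable. That is automatic without cycles. With cycles it is a real restriction, and it can be tested on the retained units alone.

\paragraph{Motivating questions}
\begin{enumerate}[label=Q\arabic*]
\item Can experiments on a subpopulation prove that a latent common cause exists, when nothing is known about the selection? (Theorem~\ref{thm:identity})
\item Which SCMs arise by conditioning a population with a given causal graph? (Theorems~\ref{thm:image} and~\ref{thm:binary})
\item When do two population graphs give rise to the same conditioned SCMs? (Theorem~\ref{thm:graphs})
\end{enumerate}

\paragraph{A motivating example}

\begin{example}[Leader and follower]\label{ex:leader}
Two partners make binary choices $A$ and $B$. In half of all couples, $A$ is a fair coin and $B$ copies $A$. In the other half the roles are reversed. Every couple has a unique solution under every intervention, so this is a simple SCM. Its graph has the edges $A\to B$, $B\to A$ and $A\bi B$. After an intervention on one partner, the other agrees with probability $3/4$. Hence
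\[
Z:=\sum_{a,b}\Prb(A=a\mid\Do(B=b))\,\Prb(B=b\mid\Do(A=a))
=2\cdot\tfrac{9}{16}+2\cdot\tfrac1{16}=\tfrac54 .
\]

For comparison, let $A=-B+E_A$ and $B=A+E_B$ modulo $3$, with independent uniform noises, and select on $E_A=E_B\in\{0,1\}$. The conditioned SCM has the same graph, and again each variable affects the other. But now $Z=1$, because $(a,b)\mapsto(a+b,b-a)$ is a bijection modulo $3$.

Theorem~\ref{thm:identity} shows that $Z=1$ for \emph{every} selection from \emph{every} simple population in which the two mechanisms are independent. The value $5/4$ therefore proves that there is a common cause.
\end{example}

\subsection{Our contribution}

For observed variables with finite state spaces, we prove the following.
\begin{enumerate}
\item Each feedback loop that is not connected by bidirected edges gives equality constraints which survive arbitrary latent selection. They hold even when their factors are measured in differently selected studies (Theorem~\ref{thm:identity}).
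\item These constraints and their two-world versions describe exactly which SCMs come from a given population graph (Theorem~\ref{thm:image}).
\item A graphical criterion decides when selection lets one population graph imitate another (Theorem~\ref{thm:graphs}). In particular, the common causes of a graph can always be traded for selection if and only if no bidirected edge lies inside a strongly connected component. Checking equivalence is coNP-complete (Proposition~\ref{prop:conp}).
\item Almost all direct effects of simple SCMs require a common cause (Proposition~\ref{prop:dim}). For binary variables, the constraints in (i) detect all that do (Theorem~\ref{thm:binary}).
\end{enumerate}
No faithfulness or parametric assumption is used. An inequality for real-valued variables (Proposition~\ref{prop:cont}) shows that the phenomenon is not confined to discrete models.

\subsection{Connections to related work}

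Without selection and cycles, the latent structure that experiments can recover is the mDAG \citep{Evans,Ansanelli}. \citet{Carey} extend this classification to acyclic graphs with specified selection nodes. Theirs is the closest result to Theorem~\ref{thm:graphs}. Here the selection mechanism is unrestricted, so that in the acyclic case no information about common causes is left. We determine what is left when there are cycles.

Several methods distinguish selection from confounding in acyclic models, using conditional independence \citep{RS}, perturbation data \citep{Luo} or rank constraints \citep{DaiRank}. They rely on selection having observed ancestors, or on parametric structure. Our separation also holds against selection that acts on latent variables only. \citet{DaiInt} study causal discovery from experiments on a previously selected sample, which is the regime considered here.

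Three ingredients are borrowed. First, in a finite cyclic model with independent noises, the total mass of the product of the kernels is the average number of solutions \citep[Section~5]{Ferradini}; see also \citet{BW}. We combine this with the district factors of \citet{TianPearl}. The new points are that the resulting identities survive selection, although the factorization of the distribution does not, and that they have converses. Second, selecting on the agreement of independent copies is a standard device, used for example in the post-selected teleportation of \citet{Ferradini}. We have to modify it to keep the population simple. Third, Theorem~\ref{thm:binary} uses the description of minimal Boolean systems without a unique solution by \citet{Richard} and \citet{BG}.

\subsection{Outline}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:theory} answers Q1--Q3 and discusses the assumptions. Section~\ref{sec:app} turns to the detection of common causes from direct effects. Proofs are collected in Appendix~\ref{app:proofs}.

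\section{Preliminaries and notation}\label{sec:pre}

\subsection{Simple SCMs and their graphs}

We use the framework of \citet{Bongers}. An SCM $M$ has finitely many endogenous variables $X_V$, finitely many independent exogenous variables, and measurable mechanisms. It is \textbf{simple} if, almost surely, every subset of its structural equations has a unique solution for all values of the remaining endogenous variables. The \textbf{potential outcome} $X_A(x_T)$ is the value of $X_A$ under $\Do(X_T=x_T)$. The graph $G(M)$ is a directed mixed graph (DMG). It has $u\to v$ if $u$ is a parent of $v$, and $u\bi v$ if $u$ and $v$ share an exogenous parent. Our DMGs have no self-loops.

Two simple SCMs on the same variables are \textbf{interventionally}, \textbf{counterfactually} or \textbf{potential-outcome equivalent} if they give the same joint laws to the potential outcomes of any one, any two, or any finite number of interventions, respectively.

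We use three results from the literature.
\begin{enumerate}[label=(F\arabic*)]
\item Every SCM is equivalent to one in which each mechanism depends only on its parents \citep{Bongers}.
\item The marginalization $M_{\sm L}$ of a simple SCM over $L\subseteq V$ is simple and has the same potential outcomes on $V\sm L$ \citep{Bongers}.
\item If $M$ is simple and $\Prb_M(X_S\in\Si)>0$, then the conditioned SCM $M_{|X_S\in\Si}$ on $V\sm S$ is simple. The joint law of finitely many of its potential outcomes is their conditional law in $M$ given $X_S\in\Si$ \citep[Section~3.2, Main result~I]{CZM}.
\end{enumerate}

\begin{definition}[Loops and districts]
Let $G$ be a DMG and $G[U]$ its induced subgraph on $U$. A nonempty set $U$ is a \textbf{loop} of $G$ if $G[U]$ is strongly connected by directed edges \citep{FM}. The \textbf{districts} of $G[U]$ are the node sets of the connected components of its bidirected part. They form a partition $\Dc_G(U)$ of $U$.
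\end{definition}

Singletons are loops. Districts are always computed inside the induced subgraph.

\subsection{Response types}

\begin{assumption}
Except in Section~\ref{sec:cont}, the observed variables $X_v$, $v\in O$, have finite state spaces $\Xc_v$ with at least two elements. Latent variables may have arbitrary standard measurable state spaces.
\end{assumption}

As in \citet{BP}, we describe a unit by its response functions.

\begin{definition}[Types]
A \textbf{type} is a tuple $r=(r_v)_{v\in O}$ of maps $r_v:\Xc_O\to\Xc_v$ such that $r_v(x)$ does not depend on $x_v$. It \textbf{follows} $G$ if each $r_v$ depends only on the parents of $v$ in $G$. For $U\subseteq O$ and $z\in\Xc_{O\sm U}$, write $[z]:=\{x\in\Xc_O:x_{O\sm U}=z\}$ and
\[
n_{U,z}(r):=\#\{x\in[z]: x_v=r_v(x)\text{ for all }v\in U\}.
\]
The type is \textbf{simple} if $n_{U,z}(r)=1$ for all $U$ and $z$.
\end{definition}

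The count $n_{U,z}$ involves only $r_U$, so we also apply it to partial tuples.

For a simple SCM $N$ on $O$, put $R_v(x):=X_v(x_{O\sm\{v\}})$. Almost surely, the structural equation of $v$ is equivalent to $x_v=R_v(x)$. Thus $R$ is a random simple type. We call its law $\pi_N$ the \textbf{response law}. Since $R$ consists of potential outcomes and determines all others, two simple SCMs on $O$ are potential-outcome equivalent exactly when their response laws agree. Every law on simple types is a response law: take the type as the only exogenous variable.

For $C\subseteq O$ and $x,x'\in\Xc_O$, we write
\begin{align*}
Q^N_C(x)&:=\Prb_N\big(X_C=x_C\mid\Do(X_{O\sm C}=x_{O\sm C})\big),\\
Q^N_C(x,x')&:=\Prb_N\big(X_C(x_{O\sm C})=x_C,\ X_C(x'_{O\sm C})=x'_C\big).
\end{align*}
By unique solvability,
\begin{equation}\label{eq:Q}
Q^N_C(x)=\pi_N\big(R_C(x)=x_C\big),\qquad
Q^N_C(x,x')=\pi_N\big(R_C(x)=x_C,\ R_C(x')=x'_C\big).
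\end{equation}

\section{Theory}\label{sec:theory}

Throughout, $G$ and $H$ are DMGs on $O$.

\subsection{Populations and subpopulations}

\begin{definition}[Population, subpopulation]
A \textbf{$G$-population} is a simple SCM $M$ on some $V\supseteq O$ such that $G(M_{\sm(V\sm O)})$ is a subgraph of $G$. A \textbf{subpopulation} of $M$ is the marginalization onto $O$ of $M_{|X_S\in\Si}$, where $S\subseteq V\sm O$ and $\Prb_M(X_S\in\Si)>0$. A \textbf{$G$-subpopulation} is a subpopulation of a $G$-population. We call these models \textbf{unconfounded} if $G$ can be chosen without bidirected edges.
\end{definition}

The graph $G$ describes the system before selection. Its bidirected edges stand for shared latent causes, endogenous or exogenous, which we call common causes. An unconfounded subpopulation may well have bidirected edges in its own graph. Selection on observed variables is covered by adding a latent indicator of the selection event.

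By (F2) and (F3), the response law of a subpopulation $N$ of $M$ is
\begin{equation}\label{eq:cond}
\pi_N=\Prb_M(R\in\cdot\mid X_S\in\Si),
\end{equation}
where $R$ is the random type of $M_{\sm(V\sm O)}$. So selection cannot create types. It can, however, reweight them at will.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $M$ be a simple SCM on $O$ with $G(M)\subseteq G$. Every law $\pi$ with $\operatorname{supp}\pi\subseteq\operatorname{supp}\pi_M$ is the response law of a $G$-subpopulation whose selection node has no observed ancestors.
\end{lemma}

\subsection{Identities that survive selection}

\begin{theorem}[Main result I: Loop identities]\label{thm:identity}
Let $M$ be a $G$-population, $U\subseteq O$ and $z\in\Xc_{O\sm U}$. For each $C\in\Dc_G(U)$, let $N_C$ be any subpopulation of $M$. Then
\begin{equation}\label{eq:identity}
\sum_{x\in[z]}\ \prod_{C\in\Dc_G(U)}Q^{N_C}_C(x)=1 .
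\end{equation}
\end{theorem}

The identity is automatic if $G[U]$ is acyclic or has a single district. In general the product in \eqref{eq:identity} is not the distribution observed in any of the studies, even if all $N_C$ coincide. It is the distribution of an artificial unit that takes the mechanisms of each district from a different selected unit. Such units must occur in the population, so they have exactly one solution.

The graph of the conditioned SCM does not record these constraints: the two models in Example~\ref{ex:leader} have the same graph.

\subsection{The image of the conditioning operation}

\begin{definition}[Patchworks]
Let $\Sigma$ be a set of types. A \textbf{$G$-patchwork} of $\Sigma$ on $U$ is a tuple $h_U$ such that for each $C\in\Dc_G(U)$ there is an $r\in\Sigma$ with $h_C=r_C$. We call $\Sigma$ \textbf{$G$-compatible} if its elements follow $G$, and $n_{U,z}(h_U)=1$ for every loop $U$ of $G$, every $G$-patchwork $h_U$ of $\Sigma$ on $U$, and every $z$.
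\end{definition}

\begin{theorem}[Main result II: Characterization of conditioned SCMs]\label{thm:image}
For a simple SCM $N$ on $O$, the following are equivalent.
\begin{enumerate}
\item $N$ is potential-outcome equivalent to a $G$-subpopulation.
\item $N$ is counterfactually equivalent to a $G$-subpopulation.
\item $G$ contains every directed edge of $G(N)$, and for every loop $U$ of $G$ and every $z\in\Xc_{O\sm U}$,
\[
\sum_{x\in[z]}\ \prod_{C\in\Dc_G(U)}Q^N_C(x)=1
\qquad\text{and}\qquad
\sum_{x,x'\in[z]}\ \prod_{C\in\Dc_G(U)}Q^N_C(x,x')=1 .
\]
\item The support of $\pi_N$ is $G$-compatible.
\end{enumerate}
In that case, the population in (i) can be chosen so that each exogenous variable has at most two observed children and the selection node has no observed ancestors.
\end{theorem}

Without selection, a cause shared by three variables can be distinguished from three causes shared by pairs, which is why DMGs are too coarse in that setting \citep{Evans}. The last claim shows that unknown selection erases this distinction, even in the presence of cycles.

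\subsection{Selection equivalence of DMGs}

\begin{theorem}[Main result III: Comparison of population graphs]\label{thm:graphs}
Consider the following statements.
\begin{enumerate}
\item Every $G$-subpopulation is potential-outcome equivalent to an $H$-subpopulation.
\item Every simple SCM $N$ on $O$ with $G(N)\subseteq G$ is interventionally equivalent to an $H$-subpopulation.
\item Every directed edge of $G$ is in $H$, and for every loop $U$ of $G$, each district of $G[U]$ is contained in a district of $H[U]$.
\end{enumerate}
Then (iii)$\Rightarrow$(i)$\Rightarrow$(ii). If every $\Xc_v$ has at least four elements, all three are equivalent.
\end{theorem}

\begin{definition}[Selection equivalence and closure]
We call $G$ and $H$ \textbf{selection equivalent} if, for all finite state spaces, $G$-subpopulations and $H$-subpopulations induce the same families of interventional distributions. The \textbf{closure} $\overline G$ has the directed edges of $G$. It has $u\bi v$ exactly when $u$ and $v$ lie in the same district of $G[U]$ for every loop $U$ containing both.
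\end{definition}

\begin{corollary}\label{cor:class}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item $G$ and $H$ are selection equivalent if and only if they have the same directed edges and $\Dc_G(U)=\Dc_H(U)$ for every loop $U$. This holds if and only if $\overline G=\overline H$. The closure is the largest graph in the equivalence class.
\item The following are equivalent: for all finite state spaces, every simple SCM with graph contained in $G$ is interventionally equivalent to an unconfounded subpopulation; no bidirected edge of $G$ joins two nodes of the same strongly connected component.
\end{enumerate}
\end{corollary}

\begin{example}[Closures]
If $G$ is acyclic, then $\overline G$ has all bidirected edges, so nothing can be learned about common causes. If the directed part of $G$ is a single cycle through all nodes, then $\overline G$ turns each district into a clique, so exactly the partition into districts remains. If $G$ contains $u\rightleftarrows v$, then $u\bi v$ is in $\overline G$ if and only if it is in $G$. In particular, when all directed edges are present, no two different graphs are selection equivalent.
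\end{example}

The criterion in Corollary~\ref{cor:class}(2) can be checked in linear time. The general one is harder.

\begin{proposition}[Complexity]\label{prop:conp}
Deciding whether two DMGs are selection equivalent is coNP-complete, even if they differ in a single bidirected edge.
\end{proposition}

\begin{remark}\label{rem:binary}
The converse in Theorem~\ref{thm:graphs} needs some condition on the state spaces. For binary variables, the graph $u\rightleftarrows w\rightleftarrows v$ gives the same response laws of subpopulations with and without $u\bi v$. We do not know whether three states suffice.
\end{remark}

\subsection{Caveats on modeling interpretation}

\paragraph{Order of selection and intervention.} An intervention in a conditioned SCM is applied to units that have already been selected. \citet{CZM} show that the order is irrelevant for targets that are not ancestors of the selection nodes, and they regard the ancestors as non-intervenable. All selection nodes that we construct have no observed ancestors. Our results therefore hold unchanged if one admits only such selection. They do not cover selection that reacts to the interventions within the loop being tested.

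\paragraph{Solvability of the population.} Like the conditioning operation itself, our results assume that the whole population is simple. Some assumption of this kind is necessary, since otherwise the copying argument of the Introduction applies to every model. A violation of \eqref{eq:identity} thus shows that either $G$ misses a common cause or some unselected units lack a unique solution.

One direction of \eqref{eq:identity} needs much less. Let $R$ be a random type whose blocks $R_C$, $C\in\Dc_G(U)$, are independent. Suppose that only the selected types are known to be simple, that study $C$ retains a fraction $p_C$ of the population, and that a fraction $\eta$ of the population has $n_{U,z}(R)=0$. The proof of Theorem~\ref{thm:identity} then gives
\begin{equation}\label{eq:robust}
\sum_{x\in[z]}\ \prod_{C\in\Dc_G(U)}Q^{N_C}_C(x)\ \ge\ 1-\frac{\eta}{\prod_C p_C}.
\end{equation}
When the district condition in Theorem~\ref{thm:graphs} fails, our separating model makes the left side equal to $3/4$. It is therefore also separated from populations in which solutions exist but need not be unique.

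\section{Applications}\label{sec:app}

We call $k_v(x):=Q^N_{\{v\}}(x)$ the \textbf{direct-effect kernel} of $v$. It is the distribution of $X_v$ when all other observed variables are set by intervention.

\subsection{Detecting common causes under latent selection}

\begin{example}[A test for one edge]
If the population graph has no edge $u\bi v$, then Theorem~\ref{thm:identity} gives
\begin{equation}\label{eq:pair}
\sum_{x_u,x_v}k_u(x)\,k'_v(x)=1\qquad\text{for every }x_{O\sm\{u,v\}},
\end{equation}
where $k_u$ and $k'_v$ may come from different subpopulations. A violation proves that $u\bi v$ is present, whatever the rest of the graph is. For binary $X_u$ and $X_v$, the left side equals $1+\delta\delta'$, where $\delta$ and $\delta'$ are the two average controlled direct effects.
\end{example}

Selection alone can explain only a small part of what simple SCMs can do.

\begin{proposition}[Dimension]\label{prop:dim}
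Let $m_v:=|\Xc_v|$ and $m:=|\Xc_O|$. The tuples $(k_v)_{v\in O}$ of simple SCMs on $O$ form a polytope of dimension $m\sum_{v\in O}(1-1/m_v)$. Those of unconfounded subpopulations form a finite union of polytopes whose largest dimension is $m-1$.
\end{proposition}

The number $m-1$ is already attained by a complete acyclic graph without selection. For $|O|\ge2$ it is strictly smaller than the first dimension, so almost every tuple in the larger polytope requires a common cause.

\subsection{A complete test for binary variables}

For binary variables, direct effects obey no constraints other than those of Theorem~\ref{thm:identity}. In particular, they obey no further inequalities.

\begin{theorem}[Completeness for binary direct effects]\label{thm:binary}
Let all $\Xc_v$ have two elements. For $j=1,\dots,J$ and $v\in O$, let $k^j_v:\Xc_O\to[0,1]$ satisfy $\sum_{x_v}k^j_v(x)=1$. The following are equivalent.
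\begin{enumerate}
\item There is an unconfounded population with subpopulations $N_1,\dots,N_J$ such that $N_j$ has direct-effect kernels $(k_v^j)_{v\in O}$.
\item For every $U\subseteq O$, every $z\in\Xc_{O\sm U}$ and every map $j:U\to\{1,\dots,J\}$,
\[
\sum_{x\in[z]}\ \prod_{v\in U}k_v^{j(v)}(x)=1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This fails for two ternary variables, even with $J=1$. Condition (ii) is then one bilinear equation in the $12$ free parameters of $(k_u-\frac13,k_v-\frac13)$. Its solution set has dimension $11$ in every neighborhood of the origin. By Proposition~\ref{prop:dim}, unconfounded subpopulations fill only $8$ dimensions.
\end{remark}

\subsection{Real-valued variables}\label{sec:cont}

\begin{proposition}[A crossing inequality]\label{prop:cont}
Consider an unconfounded population with two observed variables $A,B\in[0,1]$, in which the potential outcomes $b\mapsto A(b)$ and $a\mapsto B(a)$ are almost surely continuous. In any subpopulation, and for any $a<a'$ and $b<b'$ in $[0,1]$, at least one of the following holds:
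\begin{align*}
\Prb(A\le a\mid\Do(B=b))+\Prb(A\ge a'\mid\Do(B=b'))&\le1,\\
\Prb(B\le b\mid\Do(A=a))+\Prb(B\ge b'\mid\Do(A=a'))&\le1.
\end{align*}
\end{proposition}

\begin{example}[Example~\ref{ex:leader} continued]
Let the leader choose uniformly from $[0,1]$, and let the follower copy. For $a=b=1/3$ and $a'=b'=2/3$, both left sides equal $4/3$. Four experiments thus certify a common cause.
\end{example}

\section{Discussion}

For finite variables, latent selection and latent common causes are interchangeable between strongly connected components, but not within them. What unknown selection leaves of the confounding structure is exactly the partition of each loop into districts. This complements the abstraction of \citet{CZM}: a bidirected edge can represent either phenomenon, but inside a feedback loop the data may exclude selection as the sole explanation.

Three questions remain open. The first is the graphical classification for state spaces with two or three elements. The second is an explicit version of Theorem~\ref{thm:image} for interventional equivalence. Theorem~\ref{thm:binary} provides one for the direct effects of binary variables only. The third is a classification for infinite state spaces, where independent copies need not agree with positive probability.

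\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}[Solving loop by loop]\label{lem:loops}
Let $h_U$ follow $G$. If $n_{L,y}(h_L)=1$ for every loop $L\subseteq U$ of $G$ and every $y\in\Xc_{O\sm L}$, then $n_{U,z}(h_U)=1$ for every $z$.
\end{lemma}

\begin{proof}
Order the strongly connected components of $G[U]$ topologically. Each is a loop, and its equations do not involve later components. Given $z$ and the values of the earlier components, they have exactly one solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Let $c$ be the smallest positive value of $\pi_M$. Add an exogenous variable $\xi$, uniform on $[0,1]$, and a childless endogenous variable
\[
X_S:=\mathbf 1\{\xi\,\pi_M(R)<c\,\pi(R)\}.
\]
Since $R$ is a function of the exogenous variables, $S$ has no observed ancestors. The extended model is simple, and marginalizing $S$ gives back the mechanisms of $M$. So it is a $G$-population. For every type $r$ we have $c\,\pi(r)\le\pi_M(r)$, hence $\Prb(R=r,X_S=1)=c\,\pi(r)$. Now apply \eqref{eq:cond}.
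\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity} and of \eqref{eq:robust}]
Let $R$ be the random type of $M_{\sm(V\sm O)}$. By (F1), each $R_v$ is almost surely a function of the exogenous parents of $v$ in that model. Different districts of $G[U]$ have no exogenous parent in common. Hence the blocks $R_C$, $C\in\Dc_G(U)$, are independent.

Draw independent types $R^C\sim\pi_{N_C}$ and define the \emph{random patchwork} $\widetilde R_U$ by $\widetilde R_C:=R^C_C$. Let $p_C>0$ be the probability of the event that selects $N_C$. By \eqref{eq:cond} and independence, every tuple $h_U$ satisfies
\begin{equation}\label{eq:density}
\Prb(\widetilde R_U=h_U)\le\prod_C\frac{\Prb_M(R_C=h_C)}{p_C}
=\frac{\Prb_M(R_U=h_U)}{\prod_Cp_C}.
\end{equation}
Put $n:=n_{U,z}(\widetilde R_U)$. Since $R$ is almost surely simple, \eqref{eq:density} gives $n=1$ almost surely. On the other hand,
\[
n=\sum_{x\in[z]}\prod_C\mathbf 1\{R^C_C(x)=x_C\}.
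\]
By \eqref{eq:Q} and the independence of the $R^C$,
\begin{equation}\label{eq:moments}
\E[n]=\sum_{x\in[z]}\prod_CQ^{N_C}_C(x),\qquad
\E[n^2]=\sum_{x,x'\in[z]}\prod_CQ^{N_C}_C(x,x').
\end{equation}
This proves \eqref{eq:identity}. For \eqref{eq:robust}, use $\E[n]\ge1-\Prb(n=0)$ and bound $\Prb(n=0)$ by \eqref{eq:density}.
\end{proof}

Note that \eqref{eq:moments} holds for arbitrary simple SCMs $N_C$, whether or not they are $G$-subpopulations.

\begin{proof}[Proof of Theorem~\ref{thm:image}]
(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). The edge $u\to v$ is in $G(N)$ exactly when $\pi_N(R_v(x)\ne R_v(x'))>0$ for some $x,x'$ that differ only at $u$. Thus every condition in (iii) involves only joint laws under two interventions, and we may assume that $N$ is a $G$-subpopulation. By (F1) and \eqref{eq:cond}, its types follow $G$. The previous proof, with all $N_C=N$, shows that $n=1$ almost surely. So both sums in \eqref{eq:moments} equal $1$.

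(iii)$\Rightarrow$(iv). By (F1), the types in $\Sigma:=\operatorname{supp}\pi_N$ follow $G$. Fix a loop $U$ and a value $z$, and form the random patchwork with all $N_C=N$. By \eqref{eq:moments}, $\E[(n-1)^2]=0$. Every $G$-patchwork of $\Sigma$ on $U$ has positive probability, so each has exactly one solution.

(iv)$\Rightarrow$(i). We construct a population in which a mechanism switches itself off when it sees a disagreement. Take independent exogenous variables, uniform on $\Sigma$: one variable $E^v$ for each node $v$, and one variable $E^e$ for each bidirected edge $e$ of $G$. Call $v$ \emph{active} if $E^e=E^v$ for all bidirected edges $e$ at $v$. Fix $c\in\Xc_O$ and define an SCM $M$ on $O$ by the mechanisms
\[
h_v(x):=\begin{cases}(E^v)_v(x)&\text{if $v$ is active},\\ c_v&\text{otherwise}.\end{cases}
\]
These follow $G$. The variable $E^v$ enters only at $v$, and $E^e$ only at the endpoints of $e$. Hence $G(M)\subseteq G$.

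To see that $M$ is simple, fix the exogenous values and let $A$ be the set of active nodes. Let $L\subseteq A$ be a loop. If $e$ is an edge $u\bi v$ of $G[L]$, then $E^u=E^e=E^v$. So $E^v$ is constant on each district of $G[L]$, and $h_L$ is a $G$-patchwork of $\Sigma$. By (iv) and Lemma~\ref{lem:loops}, the equations of every subset of $A$ are uniquely solvable for all values of the other variables. For an arbitrary $U\subseteq O$, the equations of $U\sm A$ fix $x_{U\sm A}=c_{U\sm A}$, and those of $U\cap A$ then have a unique solution.

For each $r\in\Sigma$, all exogenous variables equal $r$ with positive probability, and then $h=r$. Hence $\Sigma\subseteq\operatorname{supp}\pi_M$. Lemma~\ref{lem:reweight} gives (i) and the final claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
(iii)$\Rightarrow$(i). By Theorem~\ref{thm:image}, it suffices to show that a $G$-compatible set $\Sigma$ is $H$-compatible. Its elements follow $G$, hence $H$. Let $h_U$ be an $H$-patchwork of $\Sigma$ on a set $U$, and let $L\subseteq U$ be a loop of $G$. Each district of $G[L]$ lies in a district of $H[L]$, and therefore in a district of $H[U]$. So $h_L$ is a $G$-patchwork of $\Sigma$, and $n_{L,y}(h_L)=1$ for all $y$. Since $h_U$ follows $G$, Lemma~\ref{lem:loops} gives $n_{U,z}(h_U)=1$ for all $z$.

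(i)$\Rightarrow$(ii). Apply Lemma~\ref{lem:reweight} with $M=N$ and $\pi=\pi_N$.

(ii)$\Rightarrow$(iii), when all $|\Xc_v|\ge4$. Suppose first that $u\to v$ is in $G$ but not in $H$. Let $X_v$ be a nonconstant function of $X_u$, and let all other mechanisms be constant. Then $k_v$ depends on $x_u$. This is impossible in an $H$-subpopulation, so (ii) fails.

Suppose next that the district condition fails on a loop $U_0$ of $G$. Then some edge $u\bi v$ of $G[U_0]$ has its endpoints in different districts of $H[U_0]$. Concatenate a directed path from $u$ to $v$ and one from $v$ to $u$, both in $G[U_0]$. This gives a closed directed walk $(w_i)_{i\in\mathbb Z/\ell\mathbb Z}$ that visits each node at most twice. Let $U\subseteq U_0$ be its node set. The nodes $u$ and $v$ also lie in different districts of $H[U]$.

We send one bit around this walk and negate it once. For $w\in U$, put $I_w:=\{i:w_i=w\}$. Since $|I_w|\le2$, there is a surjection $\Xc_w\to\{0,1\}^{I_w}$. Denote its coordinates by $\beta_i$, $i\in I_w$, and choose a right inverse $\sigma_w$. Define
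\[
h_w(x):=\sigma_w\Big(\big(\beta_{i-1}(x_{w_{i-1}})\oplus\mathbf 1\{i=0\}\big)_{i\in I_w}\Big)\qquad(w\in U),
\]
and let $h_w$ be constant for $w\notin U$. The type $h$ follows $G$.

Let $A\subseteq U$ and fix the variables outside $A$. Through the maps $\sigma_w$, the solutions of the equations of $A$ correspond bijectively to the solutions of the bit equations
\[
b_i=b_{i-1}\oplus\mathbf 1\{i=0\}\qquad\text{for all $i$ with $w_i\in A$},
\]
where $b_i=\beta_i(x_{w_i})$ is given whenever $w_i\notin A$. If $A\ne U$, at least one bit is given, and following the walk determines the others uniquely. If $A=U$, adding all equations gives $0=1$, so there is no solution. Thus $n_{U,z}(h)=0$. Moreover, replacing at least one $h_w$ with $w\in U$ by a constant gives a simple type, because the constant equations fix their variables and the remaining ones belong to a proper subset of $U$.

Let $N$ be the SCM in which a fair coin decides whether $h_u$ or $h_v$ is replaced by a constant, all other mechanisms being those of $h$. Then $N$ is simple. The coin enters only at $u$ and $v$, so $G(N)\subseteq G$. Form the random patchwork of $N$ on $U$ with respect to $H$. The mechanisms of $u$ and $v$ now use independent coins. With probability $1/4$ neither is replaced, and there is no solution. Otherwise there is exactly one. By \eqref{eq:moments},
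\[
\sum_{x\in[z]}\ \prod_{C\in\Dc_H(U)}Q^N_C(x)=\frac34 .
\]
This sum involves only interventional distributions. By Theorem~\ref{thm:identity}, $N$ is not interventionally equivalent to an $H$-subpopulation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
(1) The statement that every $G$-subpopulation is interventionally equivalent to an $H$-subpopulation follows from Theorem~\ref{thm:graphs}(i) and implies Theorem~\ref{thm:graphs}(ii). Applying the theorem in both directions gives the first criterion.

By definition, $G\subseteq\overline G$, and on a loop $U$ every bidirected edge of $\overline G[U]$ lies inside a district of $G[U]$. So $G$ and $\overline G$ are selection equivalent. The closure depends only on the directed edges and the partitions $\Dc_G(U)$ of the loops. Hence equivalent graphs have the same closure, graphs with the same closure are equivalent, and the closure contains every member of the class.

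(2) Let $H$ have all directed edges and no bidirected edges. Its subpopulations are exactly the unconfounded ones. Condition (iii) of Theorem~\ref{thm:graphs} now says that no loop of $G$ contains a bidirected edge. The maximal loops are the strongly connected components.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conp}]
A differing directed edge, or a loop with different district partitions, certifies inequivalence in polynomial time. So the problem is in coNP.

For hardness, take a formula in conjunctive normal form with variables $y_1,\dots,y_a$ and $b$ nonempty clauses. Form disjoint layers $L_0,\dots,L_{a+b+1}$ as follows. The end layers are $L_0=\{u\}$ and $L_{a+b+1}=\{v\}$. For $1\le i\le a$, the layer $L_i$ has two \emph{assignment nodes}, labeled $y_i$ and $\neg y_i$. For $1\le j\le b$, the layer $L_{a+j}$ has one \emph{occurrence node} for each literal of clause $j$. Draw all directed edges from each layer to the next, and the edge $v\to u$. A set containing $u$ and $v$ is a loop exactly when it meets every layer.

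In $H$, draw bidirected edges from $u$ to every assignment node and from $v$ to every occurrence node. Also join each assignment node $\lambda$ to every occurrence of $\neg\lambda$. Let $G$ be $H$ with $u\bi v$ added. By Corollary~\ref{cor:class}, $G$ and $H$ are inequivalent exactly when $u$ and $v$ lie in different districts of $H[U]$ for some loop $U$ containing both. They lie in the same district exactly when $U$ contains an assignment node $\lambda$ and an occurrence of $\neg\lambda$.

Given a satisfying assignment, take $u$, $v$, the true assignment nodes, and one true occurrence from each clause. This loop separates $u$ from $v$. Conversely, given a separating loop, choose one of its assignment nodes in each layer $L_1,\dots,L_a$. Every occurrence in the loop is true under this assignment, and the loop meets every clause. So $G$ and $H$ are inequivalent exactly when the formula is satisfiable.
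\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Put $a_v:=k_v-1/m_v$. It lies in the space of functions on $\Xc_O$ that sum to zero over $x_v$, which has dimension $m(1-1/m_v)$. Kernels are linear in the response law, so those of simple SCMs form a polytope. Given arbitrary kernels $\kappa_v$, choose a node $v$ uniformly at random, let it respond according to $\kappa_v$, and make every other mechanism a uniformly random constant. All resulting types are simple, and $a_v=(\kappa_v-1/m_v)/|O|$ for every $v$. So the polytope contains a neighborhood of the uniform kernels and has full dimension.

Now fix an unconfounded population. By \eqref{eq:cond} and Lemma~\ref{lem:reweight}, the tuples obtainable from it by selection form the convex hull of the tuples of its types. There are only finitely many sets of types, so we obtain a finite union of polytopes.

Let $A_v\subseteq\mathbb R^{\Xc_O}$ be the span of all $a_v$ in one such polytope. Substituting $k_u=a_u+1/m_u$ and $k'_v=a'_v+1/m_v$ in \eqref{eq:pair} gives $\sum_{x_u,x_v}a_u(x)a'_v(x)=0$ for $u\ne v$. Summing over the other coordinates shows that $A_u\perp A_v$. Each $A_v$ is also orthogonal to the constants. Hence the polytope has dimension at most $\sum_v\dim A_v\le m-1$. Finally, a complete acyclic graph with independent noises realizes all kernels that respect its order. These have $\sum_v(m_v-1)\prod_{u<v}m_u=m-1$ free parameters.
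\end{proof}

For binary variables we take $\Xc_v=\{-1,+1\}$. The next lemma is due to \citet{Richard} and, in the language of cube orientations, to \citet[Corollary~6]{BG}. We include a short proof.

\begin{lemma}[Minimal failures are odd]\label{lem:odd}
Let $h:\{\pm1\}^U\to\{\pm1\}^U$. Suppose that for each $A\subsetneq U$ and each $x_{U\sm A}$, the equations $x_A=h_A(x)$ have exactly one solution, but that $x=h(x)$ does not have exactly one. Then $h(-x)=-h(x)$ for all $x$.
\end{lemma}

\begin{proof}
Put $s_v(x):=x_vh_v(x)$ and $\chi_B:=\prod_{v\in B}s_v$. Let $\E_A$ denote the uniform average over $x_A$ with the other coordinates fixed. The number of solutions of the equations of $A$ is
\[
\sum_{x_A}\prod_{v\in A}\frac{1+s_v(x)}2=\sum_{B\subseteq A}\E_A\chi_B .
\]
Since $\E_A\chi_B=\E_A\E_B\chi_B$ for $B\subseteq A$, induction gives $\E_A\chi_A=0$ for all nonempty $A\subsetneq U$. This has two consequences. First, for $A\subsetneq U$ and fixed $x_{U\sm A}$, the image of the uniform distribution under $x_A\mapsto(s_v(x))_{v\in A}$ has vanishing nontrivial Fourier coefficients. It is therefore uniform, and the map is a bijection. Second, the full system has $1+\E_U\chi_U$ solutions. This is an integer different from $1$, so the $\pm1$-valued function $\chi_U$ is constant.

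Thus $s=(s_v)_{v\in U}$ takes at most $2^{|U|-1}$ values. If $s(x)=s(x')$ and $x\ne x'$, the first consequence forces $x$ and $x'$ to differ in every coordinate. By counting, every nonempty fiber of $s$ is a pair $\{x,-x\}$. Hence $s(-x)=s(x)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
(i)$\Rightarrow$(ii) follows from Theorem~\ref{thm:identity}.

For the converse, give each node $v$ independent exogenous variables $J_v$, uniform on $\{1,\dots,J\}$, and $T_v$, uniform on $[0,1]$. Define its mechanism by
\[
R_v(x)=+1\quad\Longleftrightarrow\quad T_v<k_v^{J_v}(x_v=+1,\,x_{O\sm\{v\}}).
\]
We show that $R$ is almost surely simple. Condition on $J_v=j(v)$ for all $v$. The $R_v$ are then independent, with $\Prb(R_v(x)=x_v)=k_v^{j(v)}(x)$. So (ii) says that $\E[n_{U,z}(R)]=1$ for all $U$ and $z$.

Suppose that the event $F:=\{n_{U,z}(R)\ne1\}$ has positive probability for some $U$ and $z$, and take $|U|$ minimal. Almost surely on $F$, Lemma~\ref{lem:odd} applies to the restriction of $R_U$ to $[z]$. Each $R_v$ with $v\in U$ then equals $+1$ on exactly half of $[z]$. But as $T_v$ varies, the sets $\{x\in[z]:R_v(x)=+1\}$ are nested, so at most one of them has that size. Hence the restriction of $R_U$ to $[z]$ is almost surely one fixed system on $F$, with some number $n_0\ne1$ of solutions. This gives
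\[
\E[n_{U,z}(R)]=1+(n_0-1)\Prb(F)\ne1,
\]
a contradiction.

We have thus constructed a simple unconfounded population. For each $j$, add a latent indicator of the event that $J_v=j$ for all $v$. Selecting on it gives a subpopulation with kernels $(k_v^j)_{v\in O}$.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:binary}]
Let $H$ be $u\rightleftarrows w\rightleftarrows v$, and let $G$ be $H$ with $u\bi v$ added. By Theorem~\ref{thm:image}, it suffices to show that a $G$-compatible set $\Sigma$ is $H$-compatible. The two graphs have the same patchworks on every loop except $O=\{u,w,v\}$. Let $h$ be an $H$-patchwork on $O$. By Lemma~\ref{lem:loops}, all its proper subsystems are uniquely solvable. If $h$ were not, then $h_w$ would be odd by Lemma~\ref{lem:odd}. An odd $\pm1$-valued function of two binary arguments depends on only one of them, say $x_u$. Solving for $(x_u,x_w)$ and then for $x_v$ gives a unique solution, a contradiction.
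\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Write $f(t):=A(t)$ and $g(t):=B(t)$ for the two response functions. If both inequalities fail, then each of the events
\[
F_A:=\{f(b)\le a,\ f(b')\ge a'\},\qquad F_B:=\{g(a)\le b,\ g(a')\ge b'\}
\]
has positive probability in the subpopulation, and hence in the population by (F3). In the population they are independent, so $F_A\cap F_B$ has positive probability.

On this event, the intermediate value theorem gives $b\le t_1<t_2\le b'$ with $f(t_1)=a$ and $f(t_2)=a'$. The continuous map $g\circ f:[0,1]\to[0,1]$ satisfies $g(f(t_1))\le t_1$ and $g(f(t_2))\ge t_2$. It therefore has one fixed point in $[0,t_1]$ and another in $[t_2,1]$. These give two solutions of the structural equations, contradicting simplicity.
\end{proof}

\end{document}
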